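# SHORT PROOFS OF THE INVERSION FORMULAS FOR RANDOM PROBABILITY MEASURES WITH FIXED MEAN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Gaffi, Lijoi and Prünster expressed the base measure of a random probability measure on $[0,1]$ through the density of its mean in three cases: the Dirichlet process with concentration parameter $\theta\in(0,1)$, the normalized $\sigma$-stable process and the Pitman–Yor process with parameters $(\sigma,1)$. We give short, self-contained proofs of all three theorems. The Dirichlet formula, for a mean with full support and finite moments of order $-\theta$ about each point, reduces to one beta integral and needs no transform or complex analysis. The other two follow from stable scaling, one boundary limit and a second beta integral. For the left-continuous distribution function, these two hold for every non-degenerate base measure on $[0,1]$. The original smoothness assumptions serve only to exclude atoms.

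*MSC2020 subject classifications:* 60G57, 60E10, 62E10.
*Keywords and phrases:* random mean, base measure, Dirichlet process, normalized stable process, Pitman–Yor process.

## 1. Introduction

Let

$$\tilde P=\sum_{i\ge1}\omega_i\,\delta_{Z_i}$$

be a discrete random probability measure on $[0,1]$, whose locations $Z_i$ are independent draws from a *base measure* $P_0$ and are independent of the weights. Its mean is the random variable $M(\tilde P)=\int x\,\tilde P(\mathrm dx)$. The law of the mean was computed by Cifarelli and Regazzini (1990) for the Dirichlet process, by Regazzini, Lijoi and Prünster (2003) for normalized completely random measures, and by James, Lijoi and Prünster (2008) for the Pitman–Yor process. See Lijoi and Prünster (2009) and Pitman (2018) for surveys.

The inverse problem is to recover $P_0$ from the law of $M(\tilde P)$. For the Dirichlet process with $\theta=1$ it was solved by Romik (2004). For $\theta<1$, an arctangent formula appears in James, Roynette and Yor (2008, Theorem 2.3). It is tied to the beta scaling of James (2010), which leads back to the Cifarelli–Regazzini density for $\theta=1$, itself obtained by Stieltjes inversion. Mergny and Potters (2022) invert the same correspondence with fractional derivatives and Hilbert transforms. Dolera and Favaro (2026) recover $P_0$ from different data, the joint law of the mean and the variance.

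Our subject is the three main results of Gaffi, Lijoi and Prünster (2025), henceforth GLP. In the numbering of their submitted manuscript, these are Theorem 3.3 (Dirichlet, $\theta<1$), Theorem 3.9 (normalized stable) and Theorem 3.11 (Pitman–Yor, $\theta=1$). The first is proved there by Stieltjes inversion of the Cifarelli–Regazzini identity, with control of the branch of a logarithm. The second uses the inversion formula of Schwarz (2005) and the differentiation of a singular integral. The third adds Romik's theorem, a representation of Pitman–Yor means as Dirichlet means, and Hadamard finite part integrals.

Two observations make these tools unnecessary. First, when a Dirichlet process is split at a point $t$, the moments of order $-\theta$ of the mean on either side of $t$ become beta integrals with a common unknown factor. Their ratio gives the Dirichlet formula. We have not found this argument in the literature.

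Second, in the stable case we start from the same identity of Tsilevich (1999) as GLP, but differentiate it *before* approaching the real axis. The integrand in their formula is then an Abel integral of $P_0$, and Tonelli's theorem concludes. The same boundary limit gives the Pitman–Yor formula.

Apart from basic properties of gamma and stable random measures, we use only textbook analysis. As in GLP, the theorems identify the base measure behind a given mean distribution. They do not assert that every distribution is attained.

Section 2 sets up the processes and proves two short lemmas, which are not needed in the Dirichlet case. Section 3 proves the three theorems, and Section 4 transfers them to mixtures.

## 2. Normalized completely random measures and their means

### 2.1. *The three processes*

Let $P_0$ be a probability measure on a Polish space $\mathbb X$, and let $\theta>0$ and $\sigma\in(0,1)$. The gamma and $\sigma$-stable completely random measures $\tilde\mu$ and $\tilde\mu_\sigma$ are defined by

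$$\mathbb E\big[\mathrm e^{-\int f\,\mathrm d\tilde\mu}\big]=\mathrm e^{-\theta\int\log(1+f)\,\mathrm dP_0},\qquad \mathbb E\big[\mathrm e^{-\int f\,\mathrm d\tilde\mu_\sigma}\big]=\mathrm e^{-\int f^\sigma\,\mathrm dP_0}\tag{1}$$

for measurable $f\ge0$.

The Dirichlet process with parameter $\alpha=\theta P_0$ is $\tilde{\mathscr D}_\alpha=\tilde\mu/\tilde\mu(\mathbb X)$ (Ferguson, 1973). The restrictions of $\tilde\mu$ to $A$ and $A^c$ are independent gamma random measures, and each has total mass independent of its normalization. This gives the familiar splitting property; see also Ethier and Griffiths (1993, Lemma 1).

> **(S)** If $0<P_0(A)<1$, then $\tilde{\mathscr D}_\alpha(A)\sim\mathrm{beta}(\alpha(A),\alpha(A^c))$, and this variable is independent of the pair of normalized restrictions of $\tilde{\mathscr D}_\alpha$ to $A$ and $A^c$.

Put $T=\tilde\mu_\sigma(\mathbb X)$. This positive stable variable has $\mathbb E[T^p]<\infty$ for all $p<\sigma$, and hence $\mathbb E|\log T|<\infty$. The normalized stable process is $\tilde P_\sigma=\tilde\mu_\sigma/T$ (Kingman, 1975). The Pitman–Yor process $\tilde P_{\sigma,1}$ (Pitman and Yor, 1997) is given by

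$$\mathbb E\big[g(\tilde P_{\sigma,1})\big]=\mathbb E\big[T^{-1}g(\tilde P_\sigma)\big]\big/\mathbb E\big[T^{-1}\big]\tag{2}$$

for bounded measurable $g$.

### 2.2. *Means*

Until Section 4, $\mathbb X=[0,1]$ and $F_0$ is the cumulative distribution function (cdf) of $P_0$. We call $P_0$ *non-degenerate* if it is not a point mass, which is automatic when the mean has a density. Densities are extended by zero to $\mathbb R$, and complex logarithms and powers are principal.

Let $Q_\sigma$ and $Q_{\sigma,1}$ denote the laws, and also the cdfs, of $M(\tilde P_\sigma)$ and $M(\tilde P_{\sigma,1})$ for the same $P_0$. Set

$$\Lambda(z)=\int\log(z+x)\,Q_\sigma(\mathrm dx),\qquad z\in\mathbb C\setminus(-\infty,0].$$

The following identities are due to Tsilevich (1999). Deriving them from the stable random measure is an idea of Vershik, Yor and Tsilevich (2004).

**LEMMA 2.1.** *For $z\in\mathbb C\setminus(-\infty,0]$,*

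$$\int(z+x)^\sigma\,P_0(\mathrm dx)=\mathrm e^{\sigma\Lambda(z)},\tag{3}$$

$$\int\frac{Q_{\sigma,1}(\mathrm dx)}{z+x}=\mathrm e^{-\Lambda(z)}.\tag{4}$$

PROOF. All four sides are holomorphic, so it suffices to take $z>0$. Let $c=\{\int(z+x)^\sigma P_0(\mathrm dx)\}^{1/\sigma}$. By (1),

$$T\,\{z+M(\tilde P_\sigma)\}=\int(z+x)\,\tilde\mu_\sigma(\mathrm dx)\overset{d}{=}c\,T.$$

Taking expected logarithms gives $\Lambda(z)=\log c$, which is (3). Taking expected reciprocals and using (2) gives (4). □

The next lemma is a form of the classical Sokhotski–Plemelj formula. PV denotes the Cauchy principal value.

**LEMMA 2.2.** *Let $t$ be a Lebesgue point of a probability density $q$. If $\int q(x)(x-t+\mathrm i\varepsilon)^{-1}\mathrm dx$ has a finite limit as $\varepsilon\downarrow0$, then the principal value below exists and the limit equals*

$$\mathrm{PV}\!\int\frac{q(x)}{x-t}\,\mathrm dx-\mathrm i\pi q(t).$$

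PROOF. The kernel $k(u)=(u+\mathrm i)^{-1}-u^{-1}\mathbb 1_{\{|u|>1\}}$ satisfies $|k(u)|\le C(1+|u|)^{-2}$. Its real part is odd and its imaginary part is $-(1+u^2)^{-1}$, so $\int k=-\mathrm i\pi$. Dilates of a kernel with this decay, integrated against an integrable $q$, converge to $q(t)\int k$ at each Lebesgue point (Folland, 1999, Theorem 8.15). Hence

$$\int\frac{q(x)\,\mathrm dx}{x-t+\mathrm i\varepsilon}-\int_{|x-t|>\varepsilon}\frac{q(x)\,\mathrm dx}{x-t}=\int\frac1\varepsilon\,k\Big(\frac{x-t}{\varepsilon}\Big)q(x)\,\mathrm dx\longrightarrow-\mathrm i\pi q(t).\qquad\square$$

## 3. Recovering the base measure from the mean

Throughout, arccot takes values in $[0,\pi]$, with $\operatorname{arccot}(+\infty)=0$ and $\operatorname{arccot}(-\infty)=\pi$. For any real $p$, the symbol $u_+^p$ means $u^p$ if $u>0$ and $0$ otherwise. A function is *piecewise Hölder continuous* if $[0,1]$ can be cut into finitely many intervals so that it is Hölder continuous on the interior of each. Such a function is bounded. Remark 3.6 discusses a weaker reading of the term.

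### 3.1. *Base measure of a Dirichlet process*

For a density $q$ on $[0,1]$, put

$$\mathscr I_\theta[q;t]=\frac{\int_t^1(x-t)^{-\theta}q(x)\,\mathrm dx}{\int_0^t(t-x)^{-\theta}q(x)\,\mathrm dx},\qquad t\in(0,1].$$

**THEOREM 3.1.** *Let $\theta\in(0,1)$, and let $M(\tilde{\mathscr D}_\alpha)$ have density $q_\alpha$ with support $[0,1]$. At each $t\in(0,1)$ where*

$$\int_0^1\frac{q_\alpha(x)}{|x-t|^\theta}\,\mathrm dx<\infty,\tag{5}$$

*one has*

$$F_0(t)=\frac1{\theta\pi}\operatorname{arccot}\left(\frac{\cos(\theta\pi)+\mathscr I_\theta[q_\alpha;t]}{\sin(\theta\pi)}\right).\tag{6}$$

*If (5) holds for all $t\in[0,1]$, then $P_0$ has no atoms, so that $F_0(0)=0$ and (6) gives $F_0$ on all of $(0,1)$.*

PROOF. Write $M=M(\tilde{\mathscr D}_\alpha)$ and fix $t\in(0,1)$ satisfying (5). Both $[0,t)$ and $(t,1]$ have positive $P_0$-mass, since otherwise $M$ would stay on one side of $t$. Set $r=\theta F_0(t)$, $s=\theta-r$, $B=\tilde{\mathscr D}_\alpha([0,t])$ and

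$$L=\frac1B\int_{[0,t]}(t-x)\,\tilde{\mathscr D}_\alpha(\mathrm dx),\qquad R=\frac1{1-B}\int_{(t,1]}(x-t)\,\tilde{\mathscr D}_\alpha(\mathrm dx).$$

The variables $L$ and $R$ are almost surely positive. By (S), the odds $V=B/(1-B)$ are independent of $(L,R)$, with density

$$\frac{\Gamma(\theta)}{\Gamma(r)\Gamma(s)}\,v^{r-1}(1+v)^{-\theta},\qquad v>0.$$

Now $M-t=(R-VL)/(1+V)$. In the moment of order $-\theta$, the powers of $1+v$ therefore cancel:

$$\begin{aligned}\mathbb E\big[(M-t)_+^{-\theta}\,\big|\,L,R\big]&=\frac{\Gamma(\theta)}{\Gamma(r)\Gamma(s)}\int_0^{R/L}v^{r-1}(R-vL)^{-\theta}\,\mathrm dv\\&=\frac{\Gamma(\theta)\Gamma(1-\theta)}{\Gamma(s)\Gamma(1-s)}\,L^{-r}R^{-s}=\frac{\sin(s\pi)}{\sin(\theta\pi)}\,L^{-r}R^{-s}.\end{aligned}$$

Interchanging $(r,L)$ and $(s,R)$ gives the moment on the other side of $t$. With $C=\mathbb E[L^{-r}R^{-s}]$, we obtain

$$\mathbb E\big[(M-t)_+^{-\theta}\big]=C\,\frac{\sin(s\pi)}{\sin(\theta\pi)},\qquad\mathbb E\big[(t-M)_+^{-\theta}\big]=C\,\frac{\sin(r\pi)}{\sin(\theta\pi)}.\tag{7}$$

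The constant $C$ is positive, and it is finite by (5). Dividing,

$$\mathscr I_\theta[q_\alpha;t]=\frac{\sin((\theta-r)\pi)}{\sin(r\pi)}=\sin(\theta\pi)\cot(r\pi)-\cos(\theta\pi).$$

Since $0<r<1$, this is (6).

Finally, suppose that $a=\alpha(\{t\})>0$ for some $t\in[0,1]$. Then $|M-t|\le1-\tilde{\mathscr D}_\alpha(\{t\})$. The right side is $\mathrm{beta}(\theta-a,a)$ distributed and has an infinite moment of order $-\theta$, so (5) fails at $t$. □

**REMARK 3.2.** This contains Theorem 3.3 of GLP, which assumes (5) on all of $[0,1]$ and writes the answer with an arctangent. Under that assumption, (6) shows that $\mathscr I_\theta[q_\alpha;\cdot]$ is continuous and non-increasing on $(0,1)$. Let

$$t_*=\inf\{t\in(0,1]:\mathscr I_\theta[q_\alpha;t]\le-\cos(\theta\pi)\},\qquad\inf\emptyset=\infty.$$

The angle $\theta\pi F_0(t)$ is smaller than $\pi/2$ before $t_*$ and at least $\pi/2$ afterwards. Thus (6) reads

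$$F_0(t)=\frac1{\theta\pi}\arctan\left(\frac{\sin(\theta\pi)}{\cos(\theta\pi)+\mathscr I_\theta[q_\alpha;t]}\right)+\frac1\theta\,\mathbb 1_{(t_*,\infty)}(t),\qquad t\in(0,1).$$

If the denominator vanishes, the arctangent stands for $\pi/2$ at $t_*$ and for $-\pi/2$ beyond it.

The first identity in (7), with $C$ evaluated, is equivalent to Remark 2.2 of James (2010), where it is deduced from the Cifarelli–Regazzini density. The proof above is short because the value of $C$ is never needed.

### 3.2. *Base measure of a normalized stable process*

We first let $z$ approach the real axis in (3). The boundary value $w$ below was used for the direct problem by James, Lijoi and Prünster (2008). Put

$$U(t)=\int\log|x-t|\,Q_\sigma(\mathrm dx)\in[-\infty,\infty).$$

**PROPOSITION 3.3.** *If $P_0$ is non-degenerate, then $Q_\sigma$ has a density $q_\sigma$, the function $U$ is finite and continuous, and*

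$$\lim_{\varepsilon\downarrow0}\Lambda(-t+\mathrm i\varepsilon)=U(t)+\mathrm i\pi Q_\sigma(t),\qquad t\in\mathbb R.\tag{8}$$

PROOF. The real parts converge by monotone convergence. At $z=-t+\mathrm i\varepsilon$, the left side of (3) tends to

$$w(t)=\int(x-t)_+^\sigma\,P_0(\mathrm dx)+\mathrm e^{\mathrm i\sigma\pi}\int(t-x)_+^\sigma\,P_0(\mathrm dx),$$

which is nonzero because $P_0\ne\delta_t$. Hence $U(t)$ is finite. This forces $Q_\sigma(\{t\})=0$, and the imaginary parts in (8) converge by bounded convergence. Consequently $\sigma(U+\mathrm i\pi Q_\sigma)=\log w$.

Since $u_+^\sigma$ is a primitive of $\sigma u_+^{\sigma-1}$, Tonelli's theorem shows that $w$ is locally absolutely continuous. Its values lie in the sector $\{\zeta\neq0:0\le\arg\zeta\le\sigma\pi\}$, where the logarithm is smooth. So $U$ and $Q_\sigma$ are locally absolutely continuous as well. □

**THEOREM 3.4.** *Let $P_0$ be non-degenerate, and let $q_\sigma$ be the density of $M(\tilde P_\sigma)$. For every $y\in(0,1)$,*

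$$\begin{aligned}P_0([0,y))=\frac1\pi\int_0^y&(y-t)^{-\sigma}\,\mathrm e^{\sigma\int_0^1\log|x-t|\,q_\sigma(x)\,\mathrm dx}\\&\times\left\{\pi q_\sigma(t)\cos(\sigma\pi Q_\sigma(t))+\sin(\sigma\pi Q_\sigma(t))\,\mathrm{PV}\!\int_0^1\frac{q_\sigma(x)}{t-x}\,\mathrm dx\right\}\mathrm dt,\end{aligned}\tag{9}$$

*where the principal value exists for almost every $t$. If $q_\sigma$ is bounded near $y$, the left side equals $F_0(y)$. In particular, this is so for every $y\in(0,1)$ when $q_\sigma$ is piecewise Hölder continuous, which is Theorem 3.9 of GLP.*

PROOF. Differentiating (3) gives

$$\int(z+x)^{\sigma-1}P_0(\mathrm dx)=\mathrm e^{\sigma\Lambda(z)}\Lambda'(z),\qquad\Lambda'(z)=\int\frac{q_\sigma(x)}{z+x}\,\mathrm dx.\tag{10}$$

Almost every $t\in(0,1)$ is a Lebesgue point of $q_\sigma$ and, by Tonelli's theorem, satisfies $\int|x-t|^{\sigma-1}P_0(\mathrm dx)<\infty$. Fix such a $t$, set $z=-t+\mathrm i\varepsilon$ and let $\varepsilon\downarrow0$.

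The left side of the first identity in (10) converges by dominated convergence. By (8), the factor $\mathrm e^{\sigma\Lambda(z)}$ has a nonzero limit. Therefore $\Lambda'(z)$ converges, and Lemma 2.2 yields

$$\begin{aligned}&\int(x-t)_+^{\sigma-1}P_0(\mathrm dx)-\mathrm e^{\mathrm i\sigma\pi}\int(t-x)_+^{\sigma-1}P_0(\mathrm dx)\\&\qquad=-\mathrm e^{\sigma U(t)+\mathrm i\sigma\pi Q_\sigma(t)}\left\{\mathrm{PV}\!\int_0^1\frac{q_\sigma(x)}{t-x}\,\mathrm dx+\mathrm i\pi q_\sigma(t)\right\}.\end{aligned}$$

Comparing imaginary parts, the factor that multiplies $(y-t)^{-\sigma}$ in the integrand of (9) equals

$$\sin(\sigma\pi)\int(t-x)_+^{\sigma-1}P_0(\mathrm dx).$$

We finish as in Abel's solution of his integral equation. By Tonelli's theorem, the right side of (9) is

$$\int_{[0,y)}\left\{\frac{\sin(\sigma\pi)}\pi\int_x^y(y-t)^{-\sigma}(t-x)^{\sigma-1}\,\mathrm dt\right\}P_0(\mathrm dx)=P_0([0,y)),$$

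because the inner integral is $\Gamma(\sigma)\Gamma(1-\sigma)=\pi/\sin(\sigma\pi)$.

It remains to exclude an atom at $y$. Take $z=-y+\mathrm i\varepsilon$ with $\varepsilon\le1$, so that $|\mathrm e^{\Lambda(z)}|\le2$. By bounded convergence, $(\mathrm i\varepsilon)^{1-\sigma}\int(z+x)^{\sigma-1}P_0(\mathrm dx)\to P_0(\{y\})$. So (10) shows that

$$P_0(\{y\})=0\quad\text{whenever}\quad\Lambda'(-y+\mathrm i\varepsilon)=O(\log(1/\varepsilon)).\tag{11}$$

This bound holds if $q_\sigma$ is bounded near $y$, since $\int_{-1}^1|u+\mathrm i\varepsilon|^{-1}\mathrm du=O(\log(1/\varepsilon))$. □

### 3.3. *Base measure of a Pitman–Yor process*

The limit (8), inserted in (4), expresses $Q_\sigma$ through the law of the Pitman–Yor mean. The resulting formula has the form found by Romik (2004), but his theorem is not used.

**THEOREM 3.5.** *Let $P_0$ be non-degenerate. Then $M(\tilde P_{\sigma,1})$ has a density $q_{\sigma,1}$ that is continuous on $\mathbb R$, and (9) holds for every $y\in(0,1)$, with $q_\sigma$ the density of the cdf*

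$$Q_\sigma(t)=\frac1\pi\operatorname{arccot}\left(\frac1{\pi q_{\sigma,1}(t)}\,\mathrm{PV}\!\int_0^1\frac{q_{\sigma,1}(x)}{x-t}\,\mathrm dx\right),\qquad t\in[0,1].\tag{12}$$

*If $q_{\sigma,1}$ is Lipschitz near $y$, the left side of (9) equals $F_0(y)$. In particular, this is so for every $y\in(0,1)$ when the density is piecewise $C^1$ with piecewise Hölder continuous derivative, which is Theorem 3.11 of GLP.*

PROOF. By (2), $Q_{\sigma,1}$ is absolutely continuous with respect to $Q_\sigma$, so it has a density $q_{\sigma,1}$. By (4), (8) and Lemma 2.2, at each Lebesgue point $t$ of this density,

$$\pi q_{\sigma,1}(t)=\mathrm e^{-U(t)}\sin(\pi Q_\sigma(t)),\qquad\mathrm{PV}\!\int_0^1\frac{q_{\sigma,1}(x)}{x-t}\,\mathrm dx=\mathrm e^{-U(t)}\cos(\pi Q_\sigma(t)).\tag{13}$$

The first equality provides a continuous version of $q_{\sigma,1}$, and for this version (13) holds at every $t$. The ratio of the two equalities is (12). Where $q_{\sigma,1}(t)=0$, the principal value is nonzero and the ratio is read as $\pm\infty$. Since $\tilde P_\sigma$ and $\tilde P_{\sigma,1}$ have the same base measure, Theorem 3.4 gives (9).

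Suppose that $q_{\sigma,1}$ is Lipschitz near $y$. As it is also bounded, $|q_{\sigma,1}(x)-q_{\sigma,1}(y)|\le K\min\{|x-y|,1\}$ on $\mathbb R$ for some $K$. Differentiate (4) at $z=-y+\mathrm i\varepsilon$, and use $\int_{\mathbb R}(z+x)^{-2}\mathrm dx=0$, to get

$$|\Lambda'(z)|=\left|\mathrm e^{\Lambda(z)}\int_{\mathbb R}\frac{q_{\sigma,1}(x)-q_{\sigma,1}(y)}{(z+x)^2}\,\mathrm dx\right|\le2K\int_{\mathbb R}\frac{\min\{|u|,1\}}{u^2+\varepsilon^2}\,\mathrm du=O(\log(1/\varepsilon)).$$

By (11), $P_0(\{y\})=0$.

Finally, a piecewise $C^1$ version of the density agrees with the continuous one away from its break points. If its derivative is piecewise Hölder continuous, and hence bounded, the continuous version is Lipschitz. □

**REMARK 3.6.** One might read "piecewise Hölder continuous" as requiring only local Hölder continuity inside each piece. Theorems 3.4 and 3.5 then give $F_0(y)$ at every $y$ other than a break point, and no more is true in general. For $P_0=(\delta_0+\delta_{1/2}+\delta_1)/3$, the function $w$, and hence $q_\sigma$ and $q_{\sigma,1}$, are smooth on $(0,\frac12)$ and $(\frac12,1)$. Yet the right side of (9) equals $1/3$ at $y=1/2$, whereas $F_0(1/2)=2/3$.

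**REMARK 3.7.** Being continuous on $\mathbb R$, the density $q_{\sigma,1}$ vanishes at $0$ and $1$. Thus no base measure on $[0,1]$ makes $M(\tilde P_{\sigma,1})$ uniform on $[0,1]$. The uniform example in Proposition 3.14 of the GLP manuscript therefore cannot be realized. This does not affect their Theorem 3.11, which presupposes that the given density is that of a Pitman–Yor mean.

## 4. Application to mixture models

Let $\tilde P$ be one of the three processes above on a Polish space $\mathbb X$. Consider the random density $\tilde f(y)=\int k(y;x)\tilde P(\mathrm dx)$, where $k$ is a kernel of probability densities with respect to a $\sigma$-finite measure $\nu$. Take a measurable $g\ge0$ such that $h(x)=\int g(y)k(y;x)\,\nu(\mathrm dy)$ has values in $[0,1]$. As in Section 4 of GLP, Tonelli's theorem gives

$$\int g\,\tilde f\,\mathrm d\nu=\int h\,\mathrm d\tilde P=M(\tilde P\circ h^{-1}).$$

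By (1) and (2), $\tilde P\circ h^{-1}$ is a process of the same type on $[0,1]$, with base measure $P_0\circ h^{-1}$. Under their respective hypotheses, Theorems 3.1, 3.4 and 3.5 therefore recover $P_0\circ h^{-1}$ from the law of $\int g\tilde f\,\mathrm d\nu$.

## REFERENCES

CIFARELLI, D. M. and REGAZZINI, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Stat.* **18** 429–442.

DOLERA, E. and FAVARO, S. (2026). On the mean and variance of the Pitman–Yor process: Cifarelli–Regazzini-type identities and inversion formulas. arXiv:2608.10215.

ETHIER, S. N. and GRIFFITHS, R. C. (1993). The transition function of a Fleming–Viot process. *Ann. Probab.* **21** 1571–1590.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Stat.* **1** 209–230.

FOLLAND, G. B. (1999). *Real Analysis: Modern Techniques and Their Applications*, 2nd ed. Wiley, New York.

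GAFFI, F., LIJOI, A. and PRÜNSTER, I. (2025). Random probability measures with fixed mean distributions. *Ann. Appl. Probab.*

JAMES, L. F. (2010). Dirichlet mean identities and laws of a class of subordinators. *Bernoulli* **16** 361–388.

JAMES, L. F., LIJOI, A. and PRÜNSTER, I. (2008). Distributions of linear functionals of two parameter Poisson–Dirichlet random measures. *Ann. Appl. Probab.* **18** 521–551.

JAMES, L. F., ROYNETTE, B. and YOR, M. (2008). Generalized gamma convolutions, Dirichlet means, Thorin measures, with explicit examples. *Probab. Surv.* **5** 346–415.

KINGMAN, J. F. C. (1975). Random discrete distributions. *J. R. Stat. Soc. Series B* **37** 1–22.

LIJOI, A. and PRÜNSTER, I. (2009). Distributional properties of means of random probability measures. *Stat. Surv.* **3** 47–95.

MERGNY, P. and POTTERS, M. (2022). Rank one HCIZ at high temperature: interpolating between classical and free convolutions. *SciPost Phys.* **12** 022.

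PITMAN, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

PITMAN, J. and YOR, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25** 855–900.

REGAZZINI, E., LIJOI, A. and PRÜNSTER, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Stat.* **31** 560–585.

ROMIK, D. (2004). Explicit formulas for hook walks on continual Young diagrams. *Adv. Appl. Math.* **32** 625–654.

SCHWARZ, J. H. (2005). The generalized Stieltjes transform and its inverse. *J. Math. Phys.* **46** 013501.

TSILEVICH, N. (1999). Distribution of the mean value for certain random measures. *J. Math. Sci.* **96** 3616–3623.

VERSHIK, A. M., YOR, M. and TSILEVICH, N. (2004). On the Markov–Krein identity and quasi-invariance of the gamma process. *J. Math. Sci.* **121** 2303–2310.
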